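\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\tn}{\tilde{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Adaptive Hard Thresholding\\ for Consistent Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear regression when an oblivious adversary corrupts a $1-o(1)$ fraction of the responses. Suggala, Bhatia, Ravikumar and Jain proved that their algorithm AdaCRR-FC attains a nearly optimal rate in this model after logarithmically many least squares solves. We give a short proof of their theorem, for the same algorithm. Stein's lemma splits the error of an iteration into a centered sum and a correction, and the correction involves only the points whose residuals lie next to the threshold. Bernstein's inequality bounds the sum. The correction is small because the algorithm puts its threshold where there are few residuals. The proof also lowers the sample requirement, saves a logarithmic factor in the error, and covers heavy-tailed noise without further work.
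\end{abstract}

\section{Introduction}
We consider least squares regression in which most of the responses have been altered by an adversary who does not see the data. \citet{sbrj} showed that one estimator can be at once (a) \textbf{accurate}, with error close to $\sigma\sqrt{p/n}$ for $n$ samples in dimension $p$ and noise level $\sigma$, (b) \textbf{robust} to a $1-o(1)$ fraction of corruptions, and (c) \textbf{fast}, with logarithmically many calls to an ordinary least squares (OLS) solver. Their algorithm, AdaCRR-FC, repeatedly finds an interval that contains few residuals, draws random thresholds inside it, and refits on the points below their thresholds.

The algorithm is simple, but its analysis is long. The difficulty is that the selected points depend on the covariates, so the refit is biased. To control the bias, the original proof sorts the points into four classes using their unobserved corruptions. It shows that no point strays far from its class and then bounds three error terms separately. The term coming from points near the threshold takes seven lemmas. Later work obtained strong guarantees for other estimators (Section~\ref{sec:related}), but we know of no second proof for this one.

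This leads to the question: \emph{``Can the bias of adaptive hard thresholding be read directly from the residual counts that the algorithm computes?''}

It can. Averaging over the random threshold gives a Lipschitz function $\phi$, the probability of keeping a point with a given residual. If a point has standard Gaussian covariate $\x$ and residual $r$, and $\uu$ is the current estimation error, then Stein's lemma says that
\[
\ind[\text{the point is kept}]\,\x-\phi'(r)\,\uu
\]
has mean zero. We therefore subtract $\phi'(r)\uu$ point by point. What remains is centered and concentrates. What was subtracted vanishes unless the \emph{observed} residual lies in the chosen interval, and the algorithm has already checked that there are few such residuals. The points never have to be classified, and the expected bias never has to be computed.

\paragraph{Paper Organization.} Section~\ref{sec:setup} gives the model and the theorems, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} states a general convergence theorem, which Section~\ref{sec:heavy} applies to heavy-tailed noise. Section~\ref{sec:conc} concludes. The full proof is in Appendix~\ref{app:main}. Appendix~\ref{app:rr} chooses the hyperparameters, and Appendix~\ref{app:std} states the textbook facts we use.

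\section{Problem Setup and Main Results}\label{sec:setup}
We observe $n\ge3$ pairs $(\x_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$ with
\begin{equation}\label{eq:model}
y_i=\x_i^T\w^*+\epsilon_i+b_i^*.
\end{equation}
The covariates $\x_i\sim\mathcal{N}(0,\Sigma)$, where $\Sigma\succ0$, and the noise variables $\epsilon_i$ are all independent. The corruption vector $\bb^*$ is independent of them and has at most $\alpha n$ non-zero entries, for some $\alpha<1$. Its values are arbitrary.

AdaCRR-FC runs for $T\ge1$ iterations on separate batches of $\tn=\lfloor n/(T+1)\rfloor$ points and produces iterates $\w_0,\dots,\w_T$. We write $d_t=\|\w_t-\w^*\|_\Sigma$ for their errors. As in \citet{sbrj}, the algorithm receives estimates of the noise level $\sigma>0$ and of the initial error:
\begin{equation}\label{eq:est}
\sigma\le\hat\sigma\le\mu\sigma,\qquad d_0\le\hat d_0\le\nu d_0,\qquad\text{where }\mu,\nu\ge1.
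\end{equation}
These estimates may depend on the initial batch, but not on the later ones.

\paragraph{Notation.} We write $\|\vb\|_\Sigma^2=\vb^T\Sigma\vb$. The Euclidean and operator norms are both denoted by $\|\cdot\|$, and $\ind[\cdot]$ is an indicator. We say $\epsilon\in SG(\sigma^2)$ if $\E e^{s\epsilon}\le e^{s^2\sigma^2/2}$ for all $s$. The symbols $c,c_1,C,C_0,C_1$ and the constants in $O(\cdot)$ are universal. We have not optimized them.

\subsection{Main Results}
\textbf{Robust Regression:} The following is Theorem~1 of \citet{sbrj}, with its implicit conditions and factors written out.

\begin{theorem}[Robust Regression]\label{thm:rr}
Consider model~\eqref{eq:model} with $\epsilon_i\in SG(\sigma^2)$ and $\alpha\le1-c/\log\log n$. Suppose $\tn\ge c_1\nu^2(p\log n+\log^2n)$, and run AdaCRR-FC with the hyperparameters of Appendix~\ref{app:rr}. Then, with probability at least $1-T/n^6$,
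\[
\|\w_T-\w^*\|_\Sigma\le O\!\left(\mu\sqrt{\frac{T}{\log n}}\right)\cdot\frac{\sigma}{1-\alpha}\sqrt{\frac{p\log^2n+\log^3n}{n}}
\qquad\text{whenever }\ T\ge\log_2\!\left(\frac np\cdot\frac{d_0}{\sigma}\right).
\]
\end{theorem}

\noindent\textbf{Remarks:} a) \citet{sbrj} derive their statement from their Theorem~4, which is where \eqref{eq:est} and the sample size condition appear. We prove that theorem too, for all the hyperparameters it allows (Section~\ref{sec:analysis}).\\[3pt]
b) Their derivation gives the rate with $\tn$ in place of $n$, so their $\widetilde O(\cdot)$ absorbs a factor $\mu\sqrt T$. Our factor is smaller, and it is constant when $\mu=O(1)$ and $T=O(\log n)$.\\[3pt]
c) Their derivation needs $\tn\gtrsim\nu^2(p\log^2\tn+\log^3\tn)$ and has failure probability $T/\tn^6$. Whenever this probability is below $1$ we have $\log n=O(\log\tn)$, so our sample requirement is lower by a logarithmic factor.\\[3pt]
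Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{sbrj} & This paper\\
\midrule
Lemmas, apart from standard facts & 11 & 2\\
Partition of the points by size of corruption & four classes & none\\
Separately concentrated parts of the error & 3 & 1\\
Every uncorrupted point must be kept & yes & no\\
Heavy-tailed noise & separate argument & same theorem\\
\bottomrule
\end{tabular}
\caption{The two analyses of AdaCRR-FC.}\label{tab}
\end{table}

\medskip
\noindent\textbf{Regression with Heavy-tailed Noise:} The same analysis gives their second main result.

\begin{theorem}[Heavy-tailed Regression]\label{thm:ht}
Consider model~\eqref{eq:model} with $\bb^*=0$ and $\E|\epsilon_i|^\delta\le M$ for some $\delta,M>0$. Put $\hat\sigma=\sigma=(4M)^{1/\delta}$. Suppose $\tn\ge c_1\nu^2(p+\log n)$, and run AdaCRR-FC with the hyperparameters of Appendix~\ref{app:rr} for $\alpha=0$. Then, with probability at least $1-T/n^6$,
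\[
\|\w_T-\w^*\|_\Sigma\le O\!\left(\sqrt{\frac{T}{\log n}}\right)\cdot(4M)^{1/\delta}\sqrt{\frac{p\log n+\log^2n}{n}}
\qquad\text{whenever }\ T\ge\log_2\!\left(\frac np\cdot\frac{d_0}{\sigma}\right).
\]
\end{theorem}

\section{Related Work}\label{sec:related}
We review the closest results and then the sources of the ideas in our proof.

\paragraph{Robust Regression.} Under oblivious corruptions, \citet{tsakonas} proved consistency of Huber regression with a sample size quadratic in $p$. \citet{bhatia} proved consistency of a hard thresholding method when $\alpha$ is a small constant. \citet{sbrj} reached $\alpha\to1$ with nearly linear sample size and running time.

Subsequent work changed the estimator. \citet{dorsi} obtained the optimal rate for the Huber estimator, allowing a polynomially small fraction of inliers, far fewer than AdaCRR-FC is known to tolerate. Their short proof establishes strong convexity uniformly over a ball. They also gave a nearly linear time algorithm based on coordinate-wise medians, first for identity covariance and then for unknown covariance. \citet{pesme} and \citet{norman} analyzed stochastic gradient descent on the $\ell_1$ and Huber losses, respectively. The latter analysis is brief, but both give bounds in expectation that depend polynomially on the initial distance to $\w^*$ and involve the smallest eigenvalue of $\Sigma$. None of these results implies Theorem~\ref{thm:rr}, and we use none of them.

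\paragraph{Heavy-tailed Regression.} Iterations that discard large residuals also appear in recent work on heteroskedastic noise \citep{compton} and on noise without a variance \citep{tajdini}. Those papers study different algorithms and noise models.

\paragraph{Proof Techniques.} The algorithm is due to \citet{sbrj}, as is the insight that a random threshold makes the bias proportional to the current error. They show this by evaluating Gaussian integrals. We keep their counting bound on the interval number, their union bound over intervals and their induction over iterations, and we prove each of these again. Subtracting the derivative term of Gaussian integration by parts from the sample itself goes back to the unbiased risk estimate of \citet{stein}. \citet{bellec} uses such corrections for robust M-estimators with Gaussian design. Our lower bound on the Gram matrix uses the same kind of truncation as the Hessian bound of \citet{dorsi}, although we need it at one point only. Our contribution is the observation that the Stein correction for AdaCRR-FC is controlled by the very count that the algorithm tests.

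\section{The AdaCRR-FC Algorithm}\label{sec:alg}
We recall the algorithm of \citet{sbrj}. It splits the data uniformly at random into batches $0,\dots,T$ of size $\tn$, and takes $\w_0$ to be the OLS fit on batch $0$. Given $\gamma\in(1,\log\tn)$ and an interval length $I_t$, iteration $t$ computes the residuals $r_i=y_i-\x_i^T\w_{t-1}$ on batch $t$ and performs three steps.

\paragraph{Interval Selection.} Let $j_t$ be the least $j\ge1$ for which fewer than $\frac{\gamma\tn}{j\log\tn}$ of the values $|r_i|$ lie in the $j^{th}$ interval $[(j-1)I_t,\,jI_t)$.

\paragraph{Updating $S_t$.} Draw independent $\eta_i$ uniformly from $[-\frac1{18},\frac1{18}]$ and keep the points
\[
S_t=\left\{i:\ |r_i|<\left(j_t-\tfrac12+\eta_i\right)I_t\right\}.
\]
The original description draws $\eta_i$ only for points in the $j_t^{th}$ interval. This is equivalent, since every threshold lies inside that interval.

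\paragraph{Updating $\w_t$.} Let $\w_t$ be the OLS fit on $S_t$.

\medskip
\noindent The interval lengths are set by a decay factor $\beta$ and a scale $L$:
\begin{equation}\label{eq:len}
I_t=18\sqrt{\big(2\hat\sigma^2+2\beta^{2(t-1)}\hat d_0^2\big)L}.
\end{equation}
The original analysis takes $L=\log\tn$. Ours allows this choice as well as smaller ones.

\section{Analysis}\label{sec:analysis}
Both main results follow from one convergence theorem. Its only assumption on the size of the noise is
\begin{equation}\label{eq:noise}
\PP(|\epsilon_i|>2\sigma)\le1/4\quad\text{for all }i.
\end{equation}
A variable in $SG(\sigma^2)$ has $\E\epsilon_i^2\le\sigma^2$, so it satisfies~\eqref{eq:noise} by Chebyshev's inequality. Fix a confidence parameter $N\ge\tn$ and put
\[
\kappa=\frac{\gamma}{\log\tn}<1,\qquad J=\tn^{1/\gamma}=e^{1/\kappa},\qquad
\omega=\sqrt{\frac{p+\log N}{\tn}},\qquad \Delta=\frac{J\sqrt L\,\omega}{1-\alpha}.
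\]

\begin{theorem}[Convergence of AdaCRR-FC]\label{thm:gen}
Assume \eqref{eq:model}, \eqref{eq:est} and \eqref{eq:noise}. Run AdaCRR-FC with the lengths~\eqref{eq:len}, where $L\ge1/\kappa$ and $80\kappa/(1-\alpha)\le\beta\le1$. If $C\nu\Delta\le\beta$, then with probability at least $1-T/N^6$,
\begin{equation}\label{eq:conv}
d_t\le\beta^td_0+C\Delta\hat\sigma\qquad\text{for all }t\le T.
\end{equation}
\end{theorem}

\begin{proof}[Proof (Sketch)]
Take $\Sigma=\Id$. Let $z_i=\epsilon_i+b_i^*$ and $\uu=\w^*-\w_{t-1}$. Let $\phi_j(r)$ be the probability that residual $r$ is kept when interval $j$ is used. The normal equations can be written as
\[
\Big(\sum_{i\in S_t}\x_i\x_i^T\Big)(\w_t-\w^*)
=\sum_iz_i\Big(\ind[i\in S_t]\,\x_i-\phi_{j_t}'(r_i)\,\uu\Big)+\Big(\sum_iz_i\phi_{j_t}'(r_i)\Big)\uu .
\]
The matrix on the left has smallest eigenvalue at least $(1-\alpha)\tn/4$. When $j_t$ is replaced by any of its at most $J$ possible values, the first sum on the right is centered by Stein's lemma. The second sum has fewer than $\kappa\tn/j_t$ non-zero terms, of size about $9j_t$. So each iteration multiplies the error by $O(\kappa/(1-\alpha))$ and adds a sampling error. Appendix~\ref{app:main} gives the complete proof.
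\end{proof}

\noindent\textbf{Discussion:} Theorem~4 of \citet{sbrj} is the case $L=\log\tn$, $N=\tn$. Here $L\ge1/\kappa$ because $\gamma>1$. Their lower bound on $\beta$ is ours, with their unspecified constant set to $80$. Their sample size condition includes
\[
\tn^{1-2/\gamma}\ge c_1\frac{\nu^2\log^2\tn}{\gamma^2}\,(p\log\tn+\log^2\tn),
\]
which says that $\nu\Delta\le\kappa/((1-\alpha)\sqrt{c_1})$. This gives $C\nu\Delta\le\beta$ once $c_1\ge C^2$. Hence, with probability at least $1-T/\tn^6$, for all $t\le T$,
\[
\|\w_t-\w^*\|_\Sigma\le\beta^t\|\w_0-\w^*\|_\Sigma+\frac{C\mu\sigma\,\tn^{1/\gamma}}{1-\alpha}\sqrt{\frac{p\log\tn+\log^2\tn}{\tn}} .
\]
This is their conclusion without its factor $1/(1-\beta)$. It includes the regime $\alpha=1-\Theta(1/\log\tn)$. The other part of their sample size condition, which involves $\mu$ and $1-\beta$, is not needed.

\section{Regression with Heavy-tailed Noise}\label{sec:heavy}
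The proof of Theorem~\ref{thm:gen} only needs each uncorrupted point to be kept with constant probability, so the tails of the noise play no role. In the setting of Theorem~\ref{thm:ht}, Markov's inequality gives $\PP(|\epsilon_i|>\sigma)\le M/\sigma^\delta=1/4$. Thus \eqref{eq:noise} holds and Theorem~\ref{thm:gen} applies as it stands. This includes Cauchy noise, for which one can take $\delta=1/2$.

\section{Conclusion}\label{sec:conc}
We derived the guarantees of AdaCRR-FC from Stein's lemma and standard concentration. Each feature of the thresholding rule has one role in the argument. Randomizing the threshold gives $\phi_j$ a bounded derivative, and choosing the interval adaptively ensures that few residuals lie where this derivative is non-zero. Like the original proof, ours uses a fresh batch in each iteration and an estimate of $\sigma$. We have not treated the sparse variant of the algorithm.

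\appendix
\section{Proof of Theorem~\ref{thm:gen}}\label{app:main}
\paragraph{Notation.} Replacing $\x_i$ by $\Sigma^{-1/2}\x_i$ and every $\w$ by $\Sigma^{1/2}\w$ preserves the residuals and commutes with OLS. We may therefore assume $\Sigma=\Id$. Let $C_0\ge1$ be the constant in Bernstein's inequality as stated in Lemma~\ref{lem:bern}, and set $C_1=12C_0$ and $C=52C_1$.

\subsection{Intermediate Results}
\begin{lemma}[Interval Number]\label{lem:count}
We always have $j_t\le J$.
\end{lemma}
\begin{proof}
Otherwise the first $\lfloor J\rfloor$ intervals would hold at least $\sum_{j\le J}\kappa\tn/j>\kappa\tn\log J=\tn$ points.
\end{proof}

\subsection{Main Argument}
\begin{lemma}[One Iteration]\label{lem:step}
Condition on $\bb^*$, on the split into batches, and on everything used before iteration $t$. Suppose that batch $t$ has at least $(1-\alpha)\tn/2$ points with $b_i^*=0$, that $\max\{\sigma,d_{t-1}\}\le\sqrt\kappa\,I_t/18$, and that $C_1\omega\le1-\alpha$. Then, with probability at least $1-(J+2)N^{-8}$,
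\[
d_t\le\frac{40\kappa\,d_{t-1}+C_1J\omega I_t}{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Index batch $t$ by $i=1,\dots,\tn$. Write $I=I_t$, $d=d_{t-1}$ and $z_i=\epsilon_i+b_i^*$. Write $\uu=\w^*-\w_{t-1}=d\,\mathbf{e}$ with $\mathbf{e}$ a unit vector, and let $g_i=\ip{\x_i}{\mathbf{e}}\sim\mathcal N(0,1)$. The residuals are then $r_i=z_i+\ip{\x_i}{\uu}=z_i+dg_i$.

For each integer $1\le j\le J$, let $\phi_j(r)=\PP_\eta\big(|r|<(j-\frac12+\eta)I\big)$. This function equals $1$ for $|r|\le(j-\frac59)I$, equals $0$ for $|r|\ge(j-\frac49)I$, and is linear in $|r|$ in between. Set $\phi_j'=0$ at the corners. Then $|\phi_j'(r)|\le9/I$, and $\phi_j'(r)=0$ unless $|r|$ is in the $j^{th}$ interval. Define
\[
\xib_{ij}=z_i\Big(\ind\big[|r_i|<(j-\tfrac12+\eta_i)I\big]\,\x_i-\phi_j'(r_i)\,\uu\Big).
\]
The normal equations for $\w_t$ read
\begin{equation}\label{eq:split}
\Big(\sum_{i\in S_t}\x_i\x_i^T\Big)(\w_t-\w^*)=\sum_{i\in S_t}z_i\x_i=\sum_i\xib_{ij_t}+\Big(\sum_iz_i\phi_{j_t}'(r_i)\Big)\uu .
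\end{equation}

\paragraph{Bounding the centered sum.} Fix $j\le J$. The vectors $\xib_{ij}$ are independent over $i$. Averaging first over $\eta_i$ and then over $\x_i$, Stein's lemma (Lemma~\ref{lem:stein}) gives
\[
\E[\xib_{ij}\mid z_i]=z_i\,\E\big[\phi_j(r_i)\,\x_i-\phi_j'(r_i)\,\uu\mid z_i\big]=0 .
\]
Also, $\xib_{ij}=0$ unless $|r_i|<jI$, in which case $|z_i|\le jI+d|g_i|$. Since $9d\le I$, every unit vector $\vb$ satisfies
\[
|\ip{\xib_{ij}}{\vb}|\le JI\,(1+|g_i|)(1+|\ip{\x_i}{\vb}|).
\]
Apply Lemma~\ref{lem:bern} for each $j\le J$. By Lemma~\ref{lem:count} and a union bound, except with probability $JN^{-8}$,
\begin{equation}\label{eq:a}
\Big\|\sum_i\xib_{ij_t}\Big\|\le C_0JI\,\tn\omega .
\end{equation}

\paragraph{Bounding the correction.} Except with probability $N^{-8}$, Lemma~\ref{lem:bern} gives $\sum_ig_i^2\le\tn(1+C_0\omega)\le4\tn$. Let $B$ be the set of points with $|r_i|$ in the $j_t^{th}$ interval. The algorithm guarantees $|B|<\kappa\tn/j_t$. By Cauchy--Schwarz and $9d/I\le\sqrt\kappa/2$,
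\begin{equation}\label{eq:b}
\Big|\sum_iz_i\phi_{j_t}'(r_i)\Big|\le\frac9I\sum_{i\in B}\big(j_tI+d|g_i|\big)\le9j_t|B|+\frac{\sqrt\kappa}{2}\sqrt{4\tn|B|}\le10\kappa\tn .
\end{equation}

\paragraph{Bounding $\lambda_{\min}$.} Every threshold is at least $4I/9$. Hence $\sum_{i\in S_t}\x_i\x_i^T\succeq\sum_iM_i$, where the matrices $M_i=\ind[b_i^*=0,\ |r_i|<4I/9]\,\x_i\x_i^T$ are independent. Suppose $b_i^*=0$. Since $\sigma,d\le I/18$, the event $|r_i|\ge4I/9$ requires $|\epsilon_i|>2\sigma$ or $|g_i|\ge6$. So by~\eqref{eq:noise}, for every unit vector $\vb$,
\[
\E[\vb^TM_i\vb]\ge1-\frac14-\frac{\E[\ip{\x_i}{\vb}^2g_i^2]}{36}\ge1-\frac14-\frac3{36}=\frac23 .
\]
There are at least $(1-\alpha)\tn/2$ such points. By Lemma~\ref{lem:bern} with $K=1$, except with probability $N^{-8}$,
\begin{equation}\label{eq:c}
\lambda_{\min}\Big(\sum_{i\in S_t}\x_i\x_i^T\Big)\ge\frac{(1-\alpha)\tn}{3}-C_0\tn\omega\ge\frac{(1-\alpha)\tn}{4}.
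\end{equation}
Substituting \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The hypothesis gives $C\Delta\le1$, and hence $C\omega\le1-\alpha$. By Lemma~\ref{lem:hoeff}, a given batch has fewer than $(1-\alpha)\tn/2$ uncorrupted points with probability at most $e^{-(1-\alpha)^2\tn/2}\le N^{-8}$.

The bound~\eqref{eq:conv} is trivial for $t=0$. Suppose it holds for $t-1$, and let $D=\hat\sigma+\beta^{t-1}\hat d_0$. By~\eqref{eq:len} we have $18\sqrt L\,D\le I_t\le26\sqrt L\,D$. Since $C\Delta\le1$ and $L\ge1/\kappa$, it follows that $\max\{\sigma,d_{t-1}\}\le D\le\sqrt\kappa\,I_t/18$. Lemma~\ref{lem:step} then gives
\[
d_t\le\frac\beta2d_{t-1}+\frac C2\Delta D
\le\frac12\big(\beta^td_0+C\Delta\hat\sigma\big)+\frac12\big(C\Delta\hat\sigma+C\nu\Delta\,\beta^{t-1}d_0\big)
\le\beta^td_0+C\Delta\hat\sigma .
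\]
Thus~\eqref{eq:conv} first fails at iteration $t$ with probability at most $(J+3)N^{-8}$. This is at most $N^{-6}$, because $J\le\tn\le N$ and $\tn\ge3$. Summing over $t\le T$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:rr} and~\ref{thm:ht}}\label{app:rr}
Condition~\eqref{eq:noise} holds in both settings, as shown in Sections~\ref{sec:analysis} and~\ref{sec:heavy}. Choose
\[
\beta=\tfrac12,\qquad\gamma=\tfrac{1-\alpha}{160}\log\tn,\qquad L=\tfrac1\kappa=\tfrac{160}{1-\alpha},\qquad N=n,
\]
and put $A=e^{2L}$. Then $J=e^L$ and $\sqrt L/(1-\alpha)\le L^{3/2}\le e^L$, so $\Delta\le A\omega$. Suppose that
\begin{equation}\label{eq:size}
\tn\ge4C^2\nu^2A^2(p+\log n).
\end{equation}
Then $\gamma\in(1,\log\tn)$ and $C\nu\Delta\le\frac12$, so Theorem~\ref{thm:gen} applies. The lower bound on $T$ gives $2^{-T}d_0\le\sigma p/n\le\sigma\omega$. Since $\tn\ge n/(4T)$, the bound~\eqref{eq:conv} yields
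\[
d_T\le(C+1)A\hat\sigma\omega=O\!\left(A\hat\sigma\sqrt{\frac{T(p+\log n)}{n}}\right).
\]
For Theorem~\ref{thm:rr}, take $c=640$, so that $A\le\sqrt{\log n}$. For Theorem~\ref{thm:ht}, $\alpha=0$ and $A$ is a universal constant. In each case the assumed sample size implies~\eqref{eq:size} when $c_1$ is large enough, and the last display gives the stated bound. \qed

\section{Some Standard Results}\label{app:std}
\begin{lemma}[\citealp{stein}]\label{lem:stein}
Let $\x\sim\mathcal N(0,\Id)$, let $z\in\mathbb R$ and $\uu\in\mathbb R^p$ be fixed, and let $\phi$ be bounded and Lipschitz. Then $\E[\phi(z+\ip{\x}{\uu})\,\x]=\E[\phi'(z+\ip{\x}{\uu})]\,\uu$, where both sides are zero if $\uu=0$.
\end{lemma}

\begin{lemma}[{\citealp[Theorems 1 and 4]{hoeffding}}]\label{lem:hoeff}
Draw $\tn$ items uniformly without replacement from a population in which a fraction at least $q$ is marked. The probability of drawing fewer than $q\tn/2$ marked items is at most $e^{-q^2\tn/2}$.
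\end{lemma}

\begin{lemma}[Bernstein's inequality on a net]\label{lem:bern}
Let $M_1,\dots,M_{\tn}$ be independent random matrices of a common size, with at most $p$ rows and at most $p$ columns. Suppose that for each $i$ and all unit vectors $\vb,\vb'$ we have $|\vb^TM_i\vb'|\le K(1+|g|)(1+|g'|)$ for some standard normal variables $g,g'$, which may be dependent. If $\omega\le1$, then with probability at least $1-N^{-8}$,
\[
\Big\|\sum_i(M_i-\E M_i)\Big\|\le C_0K\tn\omega .
\]
\end{lemma}
\begin{proof}
Since $(1+|g|)(1+|g'|)\le2+g^2+g'^2$, the independent centered variables $Y_i=\vb^T(M_i-\E M_i)\vb'$ have sub-exponential norm $O(K)$. Bernstein's inequality \citep[Theorem 2.8.1]{vershynin} gives
\[
\PP\Big(\Big|\sum_iY_i\Big|\ge sK\tn\Big)\le2e^{-c_0\tn\min\{s^2,s\}}
\]
for all $s>0$, with a universal $c_0>0$. Take $s=a\omega$ with $a=\max\{1,8/c_0\}$. The right side is then at most $2e^{-8(p+\log N)}$. Each of the two unit spheres has a $\frac14$-net of at most $9^p$ points, and the operator norm is at most twice the maximum of the bilinear form over the two nets \citep[Corollary 4.2.13 and Section 4.4.1]{vershynin}. As $2\cdot81^p\le e^{8p}$, a union bound proves the claim with $C_0=2a$.
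\end{proof}

\end{document}
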